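\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{On Decentralized Encoding with Bounded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study encoding in a decentralized system of $N$ processors with $p$ ports each. Each of $K$ sources holds one finite field symbol, each of $R$ sinks needs a prescribed linear combination of these symbols, and a processor can keep only $S$ symbols between rounds. Wang and Raviv gave universal algorithms for this task, that is, algorithms whose communication pattern does not depend on the code, and left storage constraints to future work.

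For fixed $p$, for $K,R=\Theta(N)$, and as $S,N\to\infty$, we determine the optimal cost of a linear universal algorithm within a factor of $1+o(1)$. The result holds over every finite field and for every ratio of start-up time to per-symbol cost. For all-to-all encode ($K=R=N$) with $S\le\sqrt{K/2}$, the least number of symbols per port is asymptotic to $(K/(2S)+S)/p$, and the least number of rounds to $K/(pS^2)+\log_{p+1}K$. When $S=o(\sqrt K)$, any algorithm that only moves copies of the data and partial sums needs asymptotically at least twice as many symbols. The lower bound counts subspaces. The matching algorithm uses each register as an operand and as an accumulator at the same time, and steers the resulting interference into a small part of the matrix.
\end{abstract}

\section{Introduction}

In a coded system without a central processor, the parity symbols have to be produced by the processors themselves. Wang and Raviv~\cite{WR24,WR22} formalized this task and studied its communication cost. Their algorithm, \emph{prepare-and-shoot}, has each of $K$ processors collect on the order of $\sqrt K$ symbols, although it owns only one. Small devices such as sensors may not have this much room, and~\cite[Sec.~VII]{WR24} names storage constraints as a direction for further study. We determine what encoding costs under such a constraint.

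\begin{definition}[Encoding with storage $S$]\label{def:problem}
A system has $N$ processors, of which $K$ are sources and $R$ are sinks; a processor may be both. Source $k$ starts with a symbol $x_k\in\F_q$. For a matrix $\bA\in\F_q^{K\times R}$ known to everyone, sink $r$ must end up storing $\widetilde x_r$, where
\[
(\widetilde x_1,\ldots,\widetilde x_R)=(x_1,\ldots,x_K)\cdot\bA .
\]
Between rounds, each processor stores at most $S$ symbols of $\F_q$.
\end{definition}

The case $K=R=N$ is the \emph{all-to-all encode} operation of~\cite{WR22}. The case $N=K+R$, with sources and sinks disjoint, is the \emph{decentralized encoding} problem of~\cite{WR24} with one symbol per source. In general, the relevant parameter is the number of matrix entries per processor,
\[
D\triangleq KR/N .
\]

The following intuition explains why the answer is not the expected one. Suppose that every symbol in the system is a copy of some $x_k$ or a partial sum of some $\widetilde x_r$, as in prepare-and-shoot. A transmitted copy can be added to $S$ partial sums, and a transmitted partial sum can absorb $S$ copies. Either way one transmission accounts for $S$ entries of $\bA$, so each processor sends about $D/S$ symbols. However, a sender may combine all of its $S$ registers into one symbol, \emph{and} the receiver may add multiples of that symbol to all of its own registers. This applies an $S\times S$ matrix of rank one, which has $2S-1$ degrees of freedom. It also corrupts the registers from which the receiver computes its own messages. We show that almost all of these degrees of freedom can nevertheless be used, for every $\bA$ and over every finite field.

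\subsection*{Communication model}

We use the model of~\cite{WR24}. The network is synchronous and fully connected. In a round, each processor sends at most $p$ messages and receives at most $p$. Its outgoing messages are $\F_q$-linear functions of its storage. Its new storage is an $\F_q$-linear function of its old storage and the messages it has just received. Coefficients and messages in transit do not count as storage (see Remark~\ref{rem:buffers}).

A \emph{scheduling} specifies who sends to whom in each round $t$, and a bound $m_t$ on the number of symbols per message. A \emph{coding scheme} specifies the linear functions. A scheduling \emph{computes} $\bA$ if some coding scheme for it meets Definition~\ref{def:problem}. A \emph{universal} algorithm uses one scheduling for all $\bA$, whereas a \emph{specific} algorithm may choose the scheduling according to $\bA$. With $C_1$ the number of rounds and $C_2=\sum_t m_t$, the cost is
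\[
C=\alpha C_1+\tau C_2 .
\]
Here $\alpha\ge0$ is the start-up time and $\tau\ge 0$ is the cost of one symbol ($\beta\lceil\log_2q\rceil$ in~\cite{WR24}); they are not both zero.

Throughout, $p$ and a constant $\kappa$ with $N\le\kappa\min\{K,R\}$ are fixed, so that $N/\kappa^2\le D\le N$. All other parameters, including $q$, $\alpha$ and $\tau$, may vary freely.

\subsection*{Our Contributions}

\begin{theorem}\label{thm:main}
Let $C^\star$ be the least cost of a linear universal algorithm with storage $S$. Fix $p$ and $\kappa$, and let $S,N\to\infty$. If $S\le\sqrt{D/2}$, then $C^\star=(1+o(1))\Gamma$, where
\[
\Gamma\triangleq\alpha\log_{p+1}N+\frac{\tau S}{p}+\frac{D}{4pS^2}\left(\sqrt\alpha+\sqrt{\alpha+2\tau S}\right)^2 .
\]
If $S\ge\sqrt{D/2}$, then $C^\star=(1+o(1))\big(\alpha\log_{p+1}N+\tau\sqrt{2D}/p\big)$.
\end{theorem}

Thus storage beyond $\sqrt{D/2}$ is asymptotically useless. The second statement also shows that the lower bound $\sqrt{2K}/p-O(1)$ of~\cite{WR24} has the right leading constant. Table~\ref{tab:costs} lists the cases $\alpha=0$ and $\tau=0$. Section~\ref{sec:consequences} adds three results in the same setting.
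\begin{itemize}
\item For $S^2\log N=o(D)$ we find the optimal trade-off curve between $C_1$ and $C_2$. In particular, minimizing the number of rounds doubles the number of symbols (Corollary~\ref{cor:curve}).
\item For $\log_qN=o(S)$ and $S\le\sqrt{D/2}$, the lower bound holds even for specific algorithms, for almost every matrix (Corollary~\ref{cor:specific}).
\item Universal algorithms that only move copies and partial sums have $C_2\ge(D/S-1)/p$ (Theorem~\ref{thm:pure}). For $S=o(\sqrt D)$ this is asymptotically twice the optimum.
\end{itemize}
Our algorithm approaches the optimum only at very large sizes, and we make no claim that it is practical.

\begin{table}[t]
\centering
\caption{Costs of linear universal all-to-all encode, for fixed $p$ and $S\to\infty$.}
\label{tab:costs}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Storage & Cost & Note\\ \hline
Prepare-and-shoot ($K$ an even power of $p+1$) & $\sqrt K$ & $C_2\sim2\sqrt K/p$ & \cite{WR24}\\ \hline
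Earlier lower bound & any & $C_2\ge\sqrt{2K}/p-O(1)$ & \cite{WR24}\\ \hline
Copies and partial sums only & $S$ & $C_2\ge(K/S-1)/p$ & Theorem~\ref{thm:pure}\\ \hline
Fewest symbols & $S\le\sqrt{K/2}$ & $C_2\sim(K/(2S)+S)/p$ & Theorem~\ref{thm:main}\\ \hline
Fewest rounds & $S\le\sqrt{K/2}$ & $C_1\sim K/(pS^2)+\log_{p+1}K$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\end{table}

\section{Related works}

The closest works are~\cite{WR24,WR22}, which follow the study of encoding inside a coded FFT by Jeong et al.~\cite{JLG}. We take from~\cite{WR24,WR22} the model, the notion of universality, and the idea of a counting lower bound. The first and last phases of our algorithm are small versions of their prepare and shoot phases, which rest on the all-gather of Bruck et al.~\cite{Bruck}. We know of no earlier bounds for this problem that depend on $S$. Recent work on collectives over general topologies~\cite{Yang} concerns standard operations such as all-gather and all-reduce, rather than arbitrary linear maps.

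Trade-offs between memory and communication are well studied in numerical linear algebra~\cite{ITT,BDHS}. Those lower bounds assume that a prescribed set of scalar products is evaluated. Theorem~\ref{thm:pure} is a bound of this kind, and Theorem~\ref{thm:main} shows that coding beats it.

Several of our tools are known. Near-optimal induced packings are due to Frankl and F\"uredi~\cite{FF}; see~\cite{LMS} for a multipartite version. Lemma~\ref{lem:packing} is a bipartite statement of this type. We include a short proof, which uses the checksum of Varshamov and Tenengolts~\cite{VT}. Induced matchings were used to avoid interference on shared channels in~\cite{BLM,AMS}. Lemma~\ref{lem:cross} is the standard skeleton decomposition~\cite{GTZ}. Computing in registers that already hold other data is reminiscent of catalytic computation~\cite{BCKLS}.

\section{General framework}\label{sec:framework}

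In this section we show that it suffices to design a network of constant size that gets \emph{some} entries of its transfer matrix right. What it does to the other entries will not matter. A \emph{packet} is a row vector in $\F_q^b$, a \emph{block} is a $b\times b$ matrix, and $[n]=\{1,\ldots,n\}$.

\begin{definition}[Gadget]
A \emph{gadget} is a scheduling on $P$ processors with $T$ rounds and messages of $\mu$ packets. Each processor starts with $a$ input packets, ends with $a$ output packets, and stores at most $\sigma\ge a$ packets. Let $I$ and $J$ index all inputs and all outputs. A coding scheme determines a \emph{transfer matrix}, whose blocks are indexed by $I\times J$.

The gadget \emph{controls} $F\subseteq I\times J$ if, for all $q$ and $b$, every assignment of blocks to the positions in $F$ is matched by some transfer matrix. It has \emph{yield} $\gamma>0$ if it controls a set $F$ with $|F|\ge\gamma P$.
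\end{definition}

\subsection{Confining the interference}

A \emph{placement} is a pair of injections $\phi:I\to\Z_\Lambda$ and $\psi:J\to\Z_\Lambda$. It maps position $(i,j)$ to $(\phi(i),\psi(j))$. It thereby turns a transfer matrix into a $\Lambda\times\Lambda$ block matrix, with zeros in the positions that are not hit.

\begin{lemma}\label{lem:packing}
Let $|I|=|J|$, let $F\subseteq I\times J$ be nonempty, and let $\eta>0$. There are an integer $\Lambda$, a set $Z\subseteq\Z_\Lambda^2$ with $|Z|\le\eta\Lambda^2$, and a family of placements such that the images of $F$ partition $\Z_\Lambda^2\setminus Z$, and all images of $(I\times J)\setminus F$ lie in $Z$.
\end{lemma}

\begin{proof}
Let $h$ be a multiple of an integer $g$, put $\Lambda=|I|^h$, and identify the rows with $I^h$ and the columns with $J^h$. The \emph{type} of a position $(y,y')$ is the vector $\chi\in\{0,1\}^h$ with $\chi_k=1$ if and only if $(y_k,y'_k)\in F$. For a uniformly random position, the $\chi_k$ are independent with mean $\pi=|F|/|I|^2>0$. Choose a residue $c_0$ such that $\sum_kk\chi_k\equiv c_0\pmod g$ has probability at most $1/g$.

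Call a type \emph{bad} if it satisfies this congruence, or if it vanishes on an entire residue class of indices modulo $g$. Let $Z$ be the set of positions of bad type. Its density is at most $1/g+g(1-\pi)^{h/g}$, which is at most $\eta$ if first $g$ and then $h$ is chosen large.

For each type $\chi$ that is not bad, fix an index $k$ with $\chi_k=1$ and $k\equiv\sum_ll\chi_l-c_0\pmod g$. Changing $\chi_k$ to $0$ gives a bad type. For each choice of $(y_l,y'_l)_{l\ne k}$ consistent with $\chi$, take the placement in which $\phi(i)$ is obtained by setting $y_k=i$, and $\psi(j)$ by setting $y'_k=j$. Under these placements the images of $F$ partition the positions of type $\chi$, and the remaining images have bad type.
\end{proof}

\begin{lemma}\label{lem:tile}
Suppose that a gadget controls a nonempty set $F$, and let $\delta>0$. There are an integer $\Lambda$ and a list of at most $(1+\delta)\Lambda^2/|F|$ placements, both independent of $q$ and $b$, such that every $\Lambda\times\Lambda$ block matrix is a sum of placed transfer matrices, one for each placement in the list.
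\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:packing} with $\eta=\delta/|F|$. It gives at most $\Lambda^2/|F|$ placements. For each of them, choose a transfer matrix that agrees with the target on the image of $F$. Their sum agrees with the target outside $Z$, and the error on $Z$ is a known matrix.

To repair this error, fix $(i_0,j_0)\in F$. For each position of $Z$, add one placement that maps $(i_0,j_0)$ to it. Choose a coding scheme with the required correction at $(i_0,j_0)$, and multiply all inputs except $i_0$ and all outputs except $j_0$ by zero. The resulting transfer matrix has no other nonzero block. This adds at most $\delta\Lambda^2/|F|$ placements.
\end{proof}

\subsection{From a gadget to a universal algorithm}

\begin{theorem}\label{thm:framework}
Fix a gadget of yield $\gamma$ and a number $\epsilon>0$. Let $b\to\infty$ with $b=o(N)$, and put $E=\lceil(1+\epsilon)D/(\gamma b^2)\rceil$. Eventually there is a universal algorithm with storage $(\sigma+2)b$ and
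\begin{align*}
C_1&\le E\,(T+2a)+2\log_{p+1}b+O(1),\\
C_2&\le E\,(\mu T+2a)\,b+8b+O(1).
\end{align*}
\end{theorem}

\begin{proof}
Fix $0<\delta\le1/\kappa$ with $(1+\delta)^3<1+\epsilon$, and take $\Lambda$ and the list from Lemma~\ref{lem:tile}.

\emph{Layout.} Let $w$ be the largest multiple of $\Lambda^2$ with $wb\le\delta\min\{K,R\}$, so that $wb=\Theta(N)$. Pad $\bA$ with zeros and cut it into $k_1k_2$ squares of side $wb$, where $k_1=\lceil K/(wb)\rceil$ and $k_2=\lceil R/(wb)\rceil$ are bounded. Give each square its own grid of processors, with $w$ columns and $c=\lfloor N/(wk_1k_2)\rfloor$ rows. Then
\begin{equation}\label{eq:c}
\frac{wb^2}{(1+\delta)^2D}-1\le c\le\frac{wb^2}{D}\le b ,
\end{equation}
and in particular $c=\Theta(b)$. A square has $w$ input packets and $w$ output packets. We associate one of each with every column of its grid. All grids work in parallel, in three phases.

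\emph{First phase.} Assign the $b$ symbols of each input packet to owners in its column, at most $\lceil b/c\rceil=O(1)$ per owner. Each source sends its symbol to its $k_2$ owners. These transfers form a bipartite multigraph of bounded degree, so they fit in $O(1)$ rounds of single symbols.

Each column then performs an all-gather. Number its processors modulo $c$. In round $t$, for $0\le d<(p+1)^{t-1}$, processor $u+d$ forwards the symbols of owner $u$ to processor $u+d+\rho(p+1)^{t-1}$, for each $\rho\in[p]$ with $d+\rho(p+1)^{t-1}<c$. This takes $\lceil\log_{p+1}c\rceil$ rounds. Round $t$ uses only $p$ offsets, and its messages have at most $\lceil b/c\rceil(p+1)^{t-1}$ symbols. The contribution to $C_2$ is therefore at most $2c\lceil b/c\rceil\le4b$.

Every row of a grid now holds a full copy of the input of its square. Each processor keeps its packet of this copy unchanged. It also keeps an accumulator, initially zero, for the output packet of its column. This leaves room for $\sigma$ packets.

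\emph{Second phase.} Index the input packets of a square, and likewise its output packets, by $\{0,\ldots,w/\Lambda-1\}\times\Z_\Lambda$. The first coordinates divide the square into tiles $(u,v)$ of $\Lambda\times\Lambda$ blocks. Apply Lemma~\ref{lem:tile} to tile $(u,v)$ with its rows shifted cyclically by $v$ and its columns by $u$. Each placement $(\phi,\psi)$ in the list thus defines a \emph{run} of the gadget. Its input $i$ is packet $(u,\phi(i)+v)$, and its output $j$ is to be added to packet $(v,\psi(j)+u)$. Together, the runs compute the square.

A \emph{batch} consists of all runs with a given placement and a given value of $\lfloor v/\Lambda\rfloor-\lfloor u/\Lambda\rfloor$ modulo $w/\Lambda^2$. Within a batch, each $u$ occurs with $\Lambda$ consecutive values of $v$, and vice versa. Hence a batch has $w$ runs, and for each $i\in I$ every input packet serves as input $i$ of exactly one of them. The same holds for outputs. There are at most $(1+\delta)w/(\gamma P)$ batches.

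A batch is executed on $P$ rows of the grid, one for each processor of the gadget, with one run per column. By the preceding paragraph, the inputs can be loaded by $a$ permutations of packets within each row. The gadget is then run, and its outputs are added to the accumulators by $a$ more permutations within each row. This takes $T+2a$ rounds and contributes $(\mu T+2a)b$ to $C_2$. An \emph{epoch} executes $\lfloor c/P\rfloor$ batches in parallel. By~\eqref{eq:c}, the number of epochs is at most
\[
\left\lceil\frac{(1+\delta)w}{\gamma P\lfloor c/P\rfloor}\right\rceil\le\left\lceil(1+o(1))\frac{(1+\delta)^3D}{\gamma b^2}\right\rceil\le E .
\]

\emph{Third phase.} Carry out the first phase in reverse for the output packets and the sinks, with additions in place of copying. This sums the accumulators in each column and delivers the sums to the sinks, within the same bounds. No part of the scheduling depends on $\bA$.
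\end{proof}

\section{Universal encoding with bounded storage}

Both directions of Theorem~\ref{thm:main} use one identity. Define
\[
\lambda\triangleq\frac{(\sqrt\alpha+\sqrt{\alpha+2\tau S})^2}{4S^2},\qquad m^*\triangleq\sqrt{\alpha/\lambda},
\]
so that $\Gamma=\alpha\log_{p+1}N+(\tau S+\lambda D)/p$. Squaring $2S\sqrt\lambda-\sqrt\alpha=\sqrt{\alpha+2\tau S}$ gives $\tau=2\lambda(S-m^*)$. Hence $m^*\le S$ and $\tau\le2\lambda S$, and for every real $m$,
\begin{equation}\label{eq:identity}
\alpha+\tau m=\lambda\,m(2S-m)+\lambda\,(m-m^*)^2 .
\end{equation}
An $S\times S$ matrix of rank $m$ has $m(2S-m)$ degrees of freedom. Thus $\lambda$ is the lowest price of a degree of freedom, and $m^*$ is the message length that attains it.

\subsection{Lower bounds}

Counting coefficients is too wasteful here, since a single update of the storage involves more than $S^2$ of them. We count subspaces instead. For $y\ge0$, let
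\begin{equation}\label{eq:Phi}
\Phi(y)\triangleq2\int_0^y\min\{S,z,y-z\}\,dz=2S(y-S)+\tfrac12\max\{2S-y,0\}^2\le \tfrac12y^2 .
\end{equation}

\begin{lemma}\label{lem:count}
Suppose that a scheduling computes at least $q^{N\Delta}$ matrices with storage $S$. By lowering some of its message lengths and deleting rounds of length zero, one obtains positive integers $m_1,\ldots,m_T$ such that, with $n=p\sum_tm_t$,
\begin{gather}
m_t\le\min\{S,(p+1)^{t-1},(p+1)^{T-t}\},\label{eq:ramp}\\
\textstyle\Delta\le\Phi(n+2)-p\sum_tm_t^2+4n .\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
View symbols as linear forms in the data. For a processor $v$, let $x_v$ be its initial form and $\widetilde x_v$ its required form, each taken to be zero if absent. A \emph{trace} for a matrix consists of spaces of forms $\cV_{v,t}$, one for each processor and time, and $\cM_e$, one for each message, such that:
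\begin{enumerate}
\item $\cV_{v,0}\subseteq\langle x_v\rangle$, and the last space of $v$ contains $\widetilde x_v$;
\item $\cM_e\subseteq\cV_{u,t-1}$ and $\dim\cM_e\le m_t$, if $u$ sends $e$ in round $t$;
\item $\cV_{v,t}\subseteq\cV_{v,t-1}+\sum_e\cM_e$, summing over the messages that $v$ receives in round $t$, and $\dim\cV_{v,t}\le S$.
\end{enumerate}
Every computed matrix has a trace. Lower the $m_t$ for as long as all these matrices still have traces. In a round with $m_t=0$ the spaces can only shrink, so such a round can be deleted. Let $T$ rounds remain, and put
\[
\textstyle n_t=p\sum_{i\le t}m_i,\qquad f(y)=\min\{S,1+y,1+n-y\},\qquad d_t=f(n_t).
\]

\emph{Shrinking backwards.} Given a trace, replace $\cV_{v,T}$ by $\langle\widetilde x_v\rangle$. Once all spaces at time $t$ have been replaced, take a basis of each and decompose its vectors according to condition 3. Replace $\cM_e$ by the span of the components assigned to it. Replace $\cV_{v,t-1}$ by the span of the components assigned to it, together with the new spaces of the messages that $v$ sends in round $t$.

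The result is a trace with $\dim\cV_{v,t-1}\le\dim\cV_{v,t}+pm_t$, and with $\dim\cM_e\le\dim\cV_{v,t}$ whenever $v$ receives $e$ in round $t$. Also, $\dim\cV_{v,t}\le1+n_t$ in any trace. Therefore $\dim\cV_{v,t}\le d_t$, and the messages of round $t$ have $\dim\cM_e\le\min\{d_{t-1},d_t\}$. Since $m_t$ cannot be lowered,
\[
m_t\le\min\{d_{t-1},d_t\}.
\]
In particular $m_t\le1+n_{t-1}$. By induction $1+n_t\le(p+1)^t$, and so $m_t\le(p+1)^{t-1}$. The same argument starting from the last round completes~\eqref{eq:ramp}.

\emph{Enlarging forwards.} Now replace $\cV_{v,0}$ by $\langle x_v\rangle$, and do the following for $t=1,\ldots,T$. Enlarge each $\cM_e$ inside the space of its sender, until it has dimension $m_t$ or equals that space. Then enlarge each $\cV_{v,t}$ inside the sum in condition 3, until it has dimension $d_t$ or equals that sum.

We count the traces of this form, round by round. For $k\le l$, a space of dimension $l'\le l$ has at most $q^{k(l-k)}\prod_{i\ge1}(1-q^{-i})^{-1}\le q^{k(l-k)+2}$ subspaces of dimension $\min\{k,l'\}$. We use this with $(k,l)=(m_t,d_{t-1})$ for messages, and with $(k,l)=(d_t,d_{t-1}+pm_t)$ for storage. Since $d_T=1$, a trace leaves at most $q^N$ possibilities for the matrix. Hence
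\begin{align*}
\Delta&\le1+\sum_t\big[pm_t(d_{t-1}-m_t)+d_t(d_{t-1}+pm_t-d_t)+2p+2\big]\\
&=1+\sum_tpm_t(d_{t-1}+d_t)-p\sum_tm_t^2+\sum_td_t(d_{t-1}-d_t)+(2p+2)T .
\end{align*}
As $f$ is concave and $pm_t=n_t-n_{t-1}$, the first sum in the last line is at most $2\int_0^nf=\Phi(n+2)-2$. The third is at most $\frac12\sum_t(d_{t-1}^2-d_t^2)=0$. Finally, $(2p+2)T\le4n$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $S\to\infty$ with $2S^2\le D$. A scheduling that computes at least $q^{(1-o(1))KR}$ matrices with storage $S$ has cost at least $(1-o(1))\Gamma$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:count} with $\Delta=(1-o(1))D$. By~\eqref{eq:Phi} and~\eqref{eq:count}, $\Delta\le(n+6)^2/2$. Put $h=\lfloor\log_{p+1}(\sqrt D/\log^2D)\rfloor$. If $T\le2h$, then~\eqref{eq:ramp} would give $n\le2(p+1)^h=o(\sqrt D)$. Thus, without any assumption on $S$,
\begin{equation}\label{eq:basic}
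n\ge(1-o(1))\sqrt{2D},\qquad T>2h=(1-o(1))\log_{p+1}N .
\end{equation}

Since $2S^2\le D$, we have $n\ge(2-o(1))S$, and so $\Phi(n+2)=2Sn-(2-o(1))S^2$. Let $Q=p\sum_tm_t(2S-m_t)$. Then $Q\ge Sn$, and~\eqref{eq:count} gives $\Delta\le(1+4/S)Q-(2-o(1))S^2$. That is,
\begin{equation}\label{eq:Q}
Q\ge(1-o(1))(D+2S^2).
\end{equation}
Summing~\eqref{eq:identity} over the rounds and using $\tau\le2\lambda S$, we obtain
\[
C\ge(1-o(1))\frac{\lambda D+\tau S}{p}+\lambda\sum_t(m_t-m^*)^2 .
\]
If $m^*\le\sqrt D/\log D$, then $\alpha\log N=\lambda(m^*)^2\log N=o(\lambda D)$, and we are done. Otherwise, by~\eqref{eq:ramp}, the first $h$ and the last $h$ rounds have $m_t\le m^*/\log D$. Each of these $2h$ rounds contributes $(1-o(1))\alpha$ to the last term, for a total of $(1-o(1))\alpha\log_{p+1}N$.
\end{proof}

\subsection{Relay-and-repair: An asymptotically optimal universal algorithm}

We now supply two gadgets for Theorem~\ref{thm:framework}. Both arrange the processors in layers and relay messages from each layer to the next. The controlled positions correspond to short paths. The interference caused by longer paths is left for Lemma~\ref{lem:tile} to repair.

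In an $n\times n$ block matrix, the \emph{cross of width $k$} is the set of positions in the first $k$ rows or the first $k$ columns, other than $(1,1),\ldots,(k,k)$. It has $k(2n-k-1)$ positions.

\begin{lemma}\label{lem:cross}
Let $1\le k\le n$. For any blocks prescribed on the cross of width $k$, there are $\bU\in\F_q^{nb\times kb}$ and $\bV\in\F_q^{kb\times nb}$ such that $\bU\bV$ has these blocks.
\end{lemma}

\begin{proof}
Let $\mathbf E$ be the upper left $kb\times kb$ corner, and let $\mathbf B$ and $\mathbf B'$ be the parts of the cross to its right and below it. Fill the diagonal blocks of $\mathbf E$ with diagonal matrices, one entry at a time, keeping all leading principal minors nonzero. This is possible because each minor is an affine function of its last diagonal entry, and the slope is the preceding minor. Then $\mathbf E$ is invertible, and we take
\[
\bU=\begin{bmatrix}\mathbf E\\ \mathbf B'\end{bmatrix},\qquad\bV=\begin{bmatrix}\mathbf I&\mathbf E^{-1}\mathbf B\end{bmatrix}.\qedhere
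\]
\end{proof}

The first gadget is meant for $S=o(\sqrt D)$, where the time spent on filling and emptying the storage is negligible.

\begin{lemma}\label{lem:gadget1}
For $s\ge2$ and $\mu\in[s]$, there is a gadget with $a=\sigma=s$, $T=s^2$, messages of $\mu$ packets, and yield
\[
\gamma=(1-1/s)\,pT\mu(2s-\mu-1).
\]
\end{lemma}

\begin{proof}
Take $s$ layers of $pT$ processors each. Using $p$ new cyclic shifts per round, every processor $u$ outside the last layer sends exactly one message to every processor $v$ of the next layer. The storage $\bz_u\in\F_q^{sb}$ initially holds the inputs of $u$, and its final content is the output. The message from $u$ to $v$ is $\bz_u\bU_{uv}$, computed from the current $\bz_u$. The receiver multiplies it by $\bV_{uv}$ and adds the result to $\bz_v$. Here $\bU_{uv}$ is $sb\times\mu b$ and $\bV_{uv}$ is $\mu b\times sb$.

Suppose that only $u$ has a nonzero input. Then $\bz_u$ never changes, and all other processors in its layer or in earlier layers hold zero throughout. So each $v$ in the next layer outputs $\bz_u\bU_{uv}\bV_{uv}$. The part of the transfer matrix from $u$ to $v$ is therefore $\bU_{uv}\bV_{uv}$. By Lemma~\ref{lem:cross}, we control $\mu(2s-\mu-1)$ of its positions, independently for each of the $(s-1)(pT)^2$ pairs. Dividing by $P=spT$ gives the yield.
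\end{proof}

When $S=\Theta(\sqrt D)$, a constant fraction of the communication takes place while the storage is filling or emptying. The second gadget makes use of these periods too.

\begin{lemma}\label{lem:gadget2}
For $s>p+1$ and $pT\ge2s$, there is a gadget with $T$ rounds, $a=\mu=1$, $\sigma=s+2$, and yield
\[
\gamma=2(s-2)(pT-s-p).
\]
\end{lemma}

\begin{proof}
Put $n=pT$ and $t(j)=\lceil j/p\rceil$. Take $s$ layers, each a copy of $\Z_2^n$ with unit vectors $e_1,\ldots,e_n$. Processor $v$ stores its input packet $\xi_v$, an output packet, and a vector $\bz_v\in\F_q^{sb}$; the last two start at zero. For $j\in[n]$, in round $t(j)$ it sends $\xi_v+\bz_v\bV_{v,j}$ to processor $v+e_j$ of the next layer, if there is one. When it receives a packet $\mathbf r$ from $v+e_i$, it adds $\mathbf r$ to its output and $\mathbf r\bU_{v,i}$ to $\bz_v$. Here $\bU_{v,i}$ is $b\times sb$ and $\bV_{v,j}$ is $sb\times b$.

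Let $t(i)<t(j)$, suppose that only $u$ has a nonzero input, and consider the processor $u+e_i+e_j$ two layers after $u$. Every message sent by $u$ equals $\xi_u$, and the only intermediaries are $u+e_j$ and $v=u+e_i$. The former sends to $u+e_i+e_j$ in round $t(i)$, before it hears from $u$, so it sends zero. The latter sends $\xi_u\bU_{v,i}\bV_{v,j}$. Hence this block of the transfer matrix is $\bU_{v,i}\bV_{v,j}$. Distinct triples $(v,i,j)$ give distinct positions.

Apply Lemma~\ref{lem:cross} with the order of the columns reversed. For each $v$ in the $s-2$ inner layers, we can prescribe $\bU_{v,i}\bV_{v,j}$ for all pairs with $i\le s$ or $j>n-s$, with $s$ exceptions. Of the pairs with $i\le s$ or $j>n-s$, exactly $\binom n2-\binom{n-2s}2=2sn-2s^2-s$ have $i<j$, and at most $2s(p-1)$ of those have $t(i)=t(j)$. So each such $v$ controls at least $2s(n-s-p)$ positions. Multiplying by $(s-2)/s$ gives the yield.
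\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $2S^2\le D$. The lower bound is Theorem~\ref{thm:lower}. For the upper bound we may pass to a subsequence and assume that $S^2/D\to\zeta\in[0,\frac12]$. Fix a large integer $s$. It suffices to show that eventually $C^\star\le(1+O(1/s))\Gamma$, where the constant in $O(1/s)$ depends only on $p$.

We use Theorem~\ref{thm:framework} with $\epsilon=1/s$ and $b=\lfloor S/(s+4)\rfloor$. With either gadget the storage is at most $S$. Since $b^2\le N$, the cost outside the epochs is eventually at most
\begin{equation}\label{eq:overhead}
(1+o(1))\,\alpha\log_{p+1}N+9\tau S/s .
\end{equation}

\emph{The case $\zeta=0$.} Use Lemma~\ref{lem:gadget1} with $\mu=\max\{1,\lceil sm^*/S\rceil\}$; only finitely many gadgets arise in this way. The number $m=\mu S/s$ satisfies $m\ge\mu b$ and $|m-m^*|\le S/s$. By~\eqref{eq:identity}, each round of an epoch costs at most
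\[
\alpha+\tau m\le\frac{\lambda S^2}{s^2}\big(\mu(2s-\mu)+1\big)\le\frac{s+1}{s-1}\cdot\frac{\lambda S^2}{s^2}\,\mu(2s-\mu-1).
\]
Since $D/b^2\to\infty$, the rounding in $E$ is negligible, and the number of these rounds is at most
\begin{equation}\label{eq:rounds}
E\,(T+2s)=(1+O(1/s))\,\frac{s^2D}{pS^2\mu(2s-\mu-1)} .
\end{equation}
The epochs therefore cost at most $(1+O(1/s))\lambda D/p$. Together with~\eqref{eq:overhead}, this gives the claim.

\emph{The case $\zeta>0$.} Use Lemma~\ref{lem:gadget2} with the least $T$ such that
\[
pT\ge s+p+\frac{(s+6)^2}{2\zeta(s-2)} .
\]
Then $pT\ge2s$ and $\gamma\ge(s+6)^2/\zeta$. As $D/b^2\to(s+4)^2/\zeta$ and $(1+1/s)(s+4)^2<(s+6)^2$, eventually $E=1$. The single epoch has a bounded number of rounds, and costs at most
\begin{equation}\label{eq:single}
(T+2)(\alpha+\tau b)\le o(\alpha\log N)+(1+O(1/s))\,\frac\tau p\left(S+\frac D{2S}\right).
\end{equation}
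Since $\tau D/(2S)\le\lambda D$, the claim follows again.

Finally, let $2S^2\ge D$. The lower bound follows from~\eqref{eq:basic}. For the upper bound, use only $\lfloor\sqrt{D/2}\rfloor$ symbols of storage, and add~\eqref{eq:overhead} and~\eqref{eq:single} with $\zeta=\frac12$.
\end{proof}

\begin{remark}\label{rem:buffers}
For $\alpha=0$, all messages in the above algorithm have $O(S/s)$ symbols. The asymptotically optimal value $C_2\sim(D/(2S)+S)/p$ is therefore unchanged if messages in transit are counted as storage.
\end{remark}

\section{Trade-offs, specific algorithms, and the coding gain}\label{sec:consequences}

\subsection{Rounds versus symbols}

With ample storage, Theorem~\ref{thm:main} shows that $C_1$ and $C_2$ can be asymptotically minimized together. With small storage they cannot.

\begin{corollary}\label{cor:curve}
Let $S\to\infty$ with $S^2\log N=o(D)$, and fix $\theta\in(0,1]$. There is a universal algorithm with storage $S$ and
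\[
C_1\le\frac{(1+o(1))\,D}{\theta(2-\theta)\,pS^2},\qquad C_2\le\frac{(1+o(1))\,D}{(2-\theta)\,pS}.
\]
Every universal algorithm with storage $S$ that meets this bound on $C_1$ has $C_2\ge(1-o(1))D/((2-\theta)pS)$.
\end{corollary}

\begin{proof}
Use the case $\zeta=0$ above with $\mu=\lceil\theta s\rceil$, and let $s$ grow slowly. The rounds of the epochs are counted by~\eqref{eq:rounds}, and their messages have at most $\mu S/s$ symbols. The other phases are negligible.

For the converse, $m(2S-m)\le\theta^2S^2+2(1-\theta)Sm$ for all $m$. Hence~\eqref{eq:Q} gives
\[
\theta^2S^2C_1+2(1-\theta)SC_2\ge(1-o(1))D/p .
\]
Substituting the bound on $C_1$ proves the claim for $\theta<1$. The bound on $C_1$ for $\theta=1$ implies the one for every $\theta<1$, so this case follows by letting $\theta\to1$.
\end{proof}

\subsection{Specific algorithms}

\begin{corollary}\label{cor:specific}
Fix $\epsilon>0$, and let $S\to\infty$ with $2S^2\le D$ and $\log_qN=o(S)$. Eventually, at most a fraction $q^{-N}$ of all matrices have a linear specific algorithm with storage $S$ and cost at most $(1-\epsilon)\Gamma$.
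\end{corollary}

\begin{proof}
We may assume that $1\le m_t\le S$, since a longer message can be replaced by the storage of its sender. By~\eqref{eq:identity}, each round then costs at least $\lambda S$. Since $\Gamma\le\lambda(S^2\log_2N+2D)$, such an algorithm has at most $T_0=S\log_2N+2D/S$ rounds. There are at most $S(N+1)^{pN}$ ways to schedule a round, and $T_0\log_qN=o(D)$. So only $q^{o(KR)}$ schedulings are possible. If the claim failed, one of them would compute $q^{(1-o(1))KR}$ matrices, contrary to Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Copies and partial sums}

Call an algorithm \emph{pure} if every stored or transmitted symbol can be labeled by one source or one sink, subject to the following rules. A symbol labeled by source $k$ is the initial $x_k$ or a copy of a symbol with that label. A symbol labeled by sink $r$ is computed from symbols labeled by sources or by $r$. The output of sink $r$ is labeled by $r$. Prepare-and-shoot is pure.

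\begin{theorem}\label{thm:pure}
A pure algorithm with storage $S$ that computes a matrix without zero entries has $C_2\ge(D/S-1)/p$.
\end{theorem}

\begin{proof}
Delete all symbols that are not used, directly or indirectly, in computing an output. For a processor $v$, let $X_t$ and $Y_t$ be the sets of source labels and sink labels that it stores after round $t$. Let $X'_t$ be the source labels it receives in round $t$, and $Y'_t$ the sink labels it sends. Say that a pair $(k,r)$ \emph{meets} at $v$ in round $t$ if it lies in $X'_t\times Y_t$ or in $X_{t-1}\times(Y_t\cup Y'_t)$. Every pair meets somewhere, since $\bA_{k,r}\ne0$. Consider an earliest meeting.

If $(k,r)\in X'_t\times Y_t$, charge the pair to a received symbol labeled $k$. Such a symbol is charged at most $|Y_t|\le S$ times.

Otherwise $k\in X_{t-1}$. Then $r\notin Y_{t-1}$, as the pair would otherwise have met in round $t-1$. Charge the pair to the first symbol labeled $r$ that $v$ sends in round $t$ or later. If there is none, then $v$ is sink $r$, and we charge its output. Because unused symbols were deleted, $v$ stores the label $r$ continuously from round $t$ until the charged event. So this event determines $t$, and it is charged at most $|X_{t-1}|\le S$ times.

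At most $NpC_2$ symbols are transmitted, and each has only one label. Hence $KR\le S(NpC_2+R)$, which gives the claim.
\end{proof}

\section{Discussion and Future Work}

We have found the asymptotic cost of linear universal encoding as a function of the storage, for one symbol per source, a fixed number of ports, and $K,R=\Theta(N)$. Three questions remain open. First, the tile size in Lemma~\ref{lem:packing} is enormous, and it would be useful to obtain the coding gain in systems of moderate size. Second, Theorem~\ref{thm:main} does not give the leading constant for a small fixed $S$, such as in-place encoding with $S=1$. Third, our lower bound counts linear coding schemes. It does not apply to nonlinear algorithms, nor to small families of matrices such as those of Reed--Solomon codes.

\end{document}
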